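# The Exact Duality Gap and Approximability of Conditional Value-at-Risk Models with Monotone Submodular Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schultz and Tiedemann solve two-stage integer programs with a mean-CVaR objective by Lagrangian relaxation of nonanticipativity. We determine the worst-case quality of their bound on a class where the risk-neutral model has no duality gap. The class has finitely many scenarios, binary first-stage variables with nonnegative costs, and nonnegative, nonincreasing, submodular recourse costs. For every probability level $\alpha$ and risk weight $\rho$ we find the largest ratio $\gamma(\alpha,\rho)$ of the optimal value to the bound. For pure CVaR with $1/(1-\alpha)$ integral it is $1/(1-\alpha^{1/(1-\alpha)})$. The ratio is attained with simple integer recourse, and lowering it by a fixed amount can take exponentially many nodes under any branching on the first-stage decisions. Using the recent proof of the Unique Games Conjecture, we show that for fixed rational parameters no polynomial-time method achieves a smaller ratio unless P = NP.

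**Key words.** Stochastic integer programming – conditional value-at-risk – duality gap – hardness of approximation

*Mathematics Subject Classification:* 90C15, 90C11, 68Q17

## 1. Introduction

Schultz and Tiedemann [14] study the mean-risk model

$$\min_{x\in X}\ \mathbb E\{Z(x,\omega)\}+\rho\,\mathrm{CVaR}_\alpha\{Z(x,\omega)\},\tag{1}$$

where $Z$ is the total cost of a two-stage mixed-integer program and CVaR denotes Conditional Value-at-Risk. They show that, with one extra first-stage variable, (1) has the block structure of the expectation model. The dual decomposition of Carøe and Schultz [2] then gives a lower bound $z_{LD}$ for the optimal value $z$, which is improved by branching on $x$. We ask how much of the strength of this bound survives the passage to CVaR, and whether a better bound can be computed efficiently.

To isolate the effect of risk aversion, we consider binary first-stage decisions with nonnegative costs and recourse costs that are nonnegative, nonincreasing and submodular. Here the expectation model has no duality gap. For (1) we identify a constant $\gamma(\alpha,\rho)\in(1,\mathrm e/(\mathrm e-1))$ with three properties.

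- Every instance satisfies $z\le\gamma z_{LD}$, and a simple rounding finds a solution of value at most $\gamma z_{LD}$ (Proposition 4.2).
- Equality holds for certain instances with simple integer recourse. On them, any fixed improvement by branching on $x$ takes exponentially many nodes (Proposition 4.4).
- For fixed rational parameters, approximating $z$ within $\gamma-\varepsilon$ is NP-hard, again with simple integer recourse (Proposition 5.4).

So, unless P = NP, the bound of [14] has the best worst-case ratio on this class among all polynomial-time bounds. The third statement rests on the proof of the Unique Games Conjecture in the preprint [12]. Our other results do not use it.

Approximation algorithms for two-stage CVaR models go back to So, Zhang and Ye [15]. The closest result we know is due to Goerigk, Kasperski and Zieliński [5, Theorems 5 and 6]. They consider recourse costs $\sum_i q_{ij}(1-x_i)$ and obtain the ratio $\min\{2,1/(1-\alpha)\}$ for pure CVaR and the ratio 2 for the worst-case objective. At the level $\alpha=0.7$ used in the experiments of [14], their ratio is 2, whereas $\gamma\approx1.435$. We also show that $\mathrm e/(\mathrm e-1)$ is the exact approximation threshold of both their problems, with $\alpha$ part of the input in the first (Proposition 5.6).

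Several tools are borrowed. Threshold rounding with ratio $\mathrm e/(\mathrm e-1)$, for a linear cost plus a maximum, is due to Hoogeveen, Skutella and Woeginger [8] in scheduling with rejection. Our contribution to the upper bound is the exact dependence on $\alpha$ and $\rho$. Concentration inequalities were used to bound branch-and-bound trees in [3]. Gaps of Lovász relaxations were matched by Unique Games hardness for partitioning problems in [4], and our reduction uses the subcube test of Bansal and Khot [1] in the form given by Svensson [16].

Section 2 defines $\gamma$. Section 3 introduces the model and computes its Lagrangian bound. Section 4 determines the duality gap, and Section 5 proves the hardness results.

## 2. Conditional Value-at-Risk and the Constant $\gamma$

Fix $\alpha\in(0,1)$ and $\rho\in(0,\infty]$, where $\rho=\infty$ stands for pure CVaR. Put

$$\beta:=1-\alpha,\qquad \theta:=\rho/(1+\rho),\qquad \sigma:=\beta/\rho,$$

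with $\theta=1$ and $\sigma=0$ if $\rho=\infty$. All random costs below take finitely many values. By [13],

$$\mathrm{CVaR}_\alpha\{Y\}=\min_{\eta\in\mathbb R}\ \eta+\beta^{-1}\mathbb E\{(Y-\eta)_+\},\tag{2}$$

and the $\alpha$-quantile of $Y$ is a minimizer. Equivalently, $\mathrm{CVaR}_\alpha\{Y\}$ is the average over $[0,\beta)$ of the nonincreasing rearrangement of $Y$. We normalize the objective of (1) as

$$\mathcal R\{Y\}:=(1-\theta)\mathbb E\{Y\}+\theta\,\mathrm{CVaR}_\alpha\{Y\}.$$

Both $\mathrm{CVaR}_\alpha$ and $\mathcal R$ are positively homogeneous and commute with adding constants. By (2) and Jensen's inequality, neither increases when $Y$ is replaced by a conditional expectation. Moreover,

$$\mathcal R\{Y\}\le\mathcal R\{Y'\}+\beta^{-1}\mathbb E\{(Y-Y')_+\},\tag{3}$$

and likewise for $\mathrm{CVaR}_\alpha$.

**Definition 2.1.** *A $k$-staircase is a pair $(a,t)$ with $a_1\ge\dots\ge a_k\ge0$, $0\le t_1\le\dots\le t_k\le1$, and $a_it_i\le1$ for all $i$. With $t_0=a_{k+1}=0$, put*

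$$S(a,t):=\sum_{i=1}^k a_i(t_i-t_{i-1})=\sum_{i=1}^k(a_i-a_{i+1})t_i,\qquad B(a):=a_1+\sigma\sum_{i=1}^k a_i .$$

*For $\kappa>0$, let $M_k(\kappa)$ be the maximum of $S(a,t)-\kappa B(a)$ over all $k$-staircases.*

Thus $S$ is the area of a staircase under a hyperbola. Since $S\le k$, we may restrict to $a_1\le k/\kappa$, so the maximum exists. Put

$$n:=\lfloor1/\beta\rfloor,\qquad w_{n+1}:=1/\beta-n,\qquad w_n:=1-w_{n+1}.$$

**Lemma 2.2.** *The equation*

$$w_nM_n(\kappa)+w_{n+1}M_{n+1}(\kappa)=1\tag{4}$$

*has a unique solution $\kappa=\kappa(\alpha,\rho)$. It lies in $(0,1/\mathrm e)$ and tends to $1/\mathrm e$ as $\alpha\to1$ with $\rho$ fixed. If $\rho=\infty$, then $M_k(\kappa)=k(1-\kappa^{1/k})$ on $(0,1)$.*

*Proof.* Let $0<\kappa<1$ and put $t_i':=\max\{t_i,\kappa\}$ for $i=0,\dots,k$. The part of the staircase above $[0,\kappa]$ has area at most $\kappa a_1$. By the inequality of arithmetic and geometric means,

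$$S-\kappa a_1\le\sum_i a_i(t_i'-t_{i-1}')\le\sum_i\Big(1-\frac{t'_{i-1}}{t'_i}\Big)\le k(1-\kappa^{1/k}).\tag{5}$$

Equality holds for the geometric staircase $t_i=1/a_i=\kappa^{1-i/k}$. This proves the last assertion.

Each $M_k$ is convex, nonincreasing and nonnegative, and $M_k(1)=0$ because $S\le a_1$. Geometric staircases have area arbitrarily close to $k$, so $M_k(\kappa)\to k$ as $\kappa\downarrow0$. The left side of (4) therefore decreases convexly from $1/\beta>1$ to $0$, and takes the value 1 exactly once. By (5), $M_k(\kappa)<-\ln\kappa$, so the solution is below $1/\mathrm e$.

Finally, let $0<\kappa'<1/\mathrm e$ and choose $k$ with $k(1-\kappa'^{1/k})>1$. For $\alpha$ near 1 we have $n\ge k$, and $\sigma$ is small. The geometric staircase padded with zero heights then gives $M_n(\kappa')>1$ and $M_{n+1}(\kappa')>1$. Hence the solution exceeds $\kappa'$. □

From now on $\kappa$ denotes the solution of (4), and

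$$\gamma=\gamma(\alpha,\rho):=\frac1{1-\kappa}.$$

If $\rho=\infty$ and $1/\beta$ is an integer, then $\kappa=\alpha^{1/(1-\alpha)}$. For example, $\gamma(0.5,\infty)=4/3$ and $\gamma(0.9,\infty)\approx1.535$. For $\alpha=0.7$ and $\rho=\infty$, equation (4) reads $6\kappa^{1/3}+4\kappa^{1/4}=7$, which gives $\gamma\approx1.435$.

## 3. Two-Stage Programs and Their Lagrangian Bound

Let $X=\{0,1\}^m$, and let the scenarios $h_1,\dots,h_J$ have probabilities $\pi_j>0$. As in [14], put

$$\Phi(t):=\min\{q^\top y+q'^\top y':\ Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\},$$

and assume that $\Phi$ is finite. Write $F_j(x):=\Phi(h_j-Tx)$ and $Z_j(x):=c^\top x+F_j(x)$. Omitting the index $j$ denotes the corresponding random variable. After normalization, (1) becomes

$$z:=\min_{x\in X}Q(x),\qquad Q(x):=c^\top x+\mathcal R\{F(x)\}.$$

**Definition 3.1.**

(i) *An instance is monotone submodular if $c\ge0$ and every $F_j$ is nonnegative, nonincreasing and submodular on $X$.*

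(ii) *It is a covering instance if $c\ge0$, the $h_j$ are 0–1 vectors, $T\ge0$ has row sums one, and $W=I$, $W'=-I$, $q\ge0$, $q'=0$.*

(iii) *A covering instance with $T=I$ is called separable.*

Covering instances have simple integer recourse, $\Phi(t)=\sum_iq_i\lceil t_i\rceil_+$. They are monotone submodular, because

$$F_j(x)=\sum_{i:\,h_{ji}=1}q_i\max\{1-x_k:\ T_{ik}>0\}.\tag{6}$$

For $x\in[0,1]^m$ and $u\in[0,1)$, define

$$x(u):=\lfloor x+u\mathbf 1\rfloor,\qquad \hat F_j(x):=\int_0^1F_j(x(u))\,du,\qquad \hat Q(x):=c^\top x+\mathcal R\{\hat F(x)\}.\tag{7}$$

The vector $x(u)\in X$ is nondecreasing in $u$, takes at most $m+1$ values, and has average $x$. If $F_j$ is submodular, its Lovász extension $\hat F_j$ is convex and polyhedral [9]. For covering instances, $\hat F_j$ is given by the right side of (6).

The method of [14] gives each scenario its own copy of $(x,\eta)$ and dualizes the equality of the copies. Minimizing out the second-stage variables leaves the scenario objective

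$$g_j(x,\eta):=(1-\theta)Z_j(x)+\theta\big(\eta+\beta^{-1}(Z_j(x)-\eta)_+\big).$$

At a node with feasible set $X'\subseteq X$, the bound is

$$z_{LD}(X'):=\sup_{\sum_j\pi_j(\lambda_j',\lambda''_j)=0}\ \sum_j\pi_j\inf_{x\in X',\,\eta\in\mathbb R}\big\{g_j(x,\eta)+\lambda_j'^\top x+\lambda_j''\eta\big\}.\tag{8}$$

We write $z_{LD}:=z_{LD}(X)$.

**Proposition 3.2.**

(i) *For every probability distribution $\nu$ on $X'$, $z_{LD}(X')\le c^\top\mathbb E_\nu x+\mathcal R\{\mathbb E_\nu F(x)\}$.*

(ii) *If all $F_j$ are submodular, then $z_{LD}=\min\{\hat Q(x):x\in[0,1]^m\}$.*

*Proof.* (i) Let $\bar Z_j:=\mathbb E_\nu Z_j(x)$, and let $\bar\eta$ minimize (2) for $\bar Z$. Bound the $j$th infimum in (8) by the average over $x\sim\nu$ with $\eta=\bar\eta+Z_j(x)-\bar Z_j$. The mean of $(x,\eta)$ does not depend on $j$, so the multiplier terms cancel. Since $Z_j(x)-\eta=\bar Z_j-\bar\eta$, the remaining terms sum to $\mathcal R\{\bar Z\}$.

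(ii) Applying (i) to the law of $x(u)$ gives $z_{LD}\le\hat Q(x)$. Conversely, replacing $X$ by $[0,1]^m$ and $F_j$ by $\hat F_j$ can only decrease (8). The result is the Lagrangian dual of a linear program with optimal value $\min\hat Q$, and so equals that value. □

The proof also applies to the expectation model $\theta=0$. There $\hat Q(x)=\int_0^1Q(x(u))\,du\ge z$, so there is no duality gap.

## 4. The Duality Gap

The main step bounds the increase in risk caused by randomizing along a monotone chain.

**Lemma 4.1.** *Let $0=u_0<\dots<u_K=1$. Let $Y_u\ge0$, $u\in[0,1)$, be random variables on a finite probability space that are nonincreasing in $u$ and constant in $u$ on each $[u_{k-1},u_k)$. Put $\bar Y:=\int_0^1Y_u\,du$. Then for every $\bar z\ge0$,*

$$\int_0^1\min\{\bar z,\mathcal R\{Y_u\}\}\,du\ \le\ \mathcal R\{\bar Y\}+\kappa\bar z.\tag{9}$$

*Proof. Step 1: reduction to a single jump.* Write $Y_u=\sum_{k=1}^Kd_k1_{\{u<u_k\}}$ with random $d_k\ge0$. Enlarge the probability space as follows. Given an outcome with $\bar Y>0$, draw $\tau=u_k$ with probability $d_ku_k/\bar Y$ and put $A:=\bar Y/\tau$. If $\bar Y=0$, put $\tau:=1$ and $A:=0$.

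The family $A1_{\{u<\tau\}}$ has integral $\bar Y$, and its conditional expectation given the original outcome is $Y_u$. Passing to this family preserves the right side of (9) and does not decrease the left side.

*Step 2: reduction to $\mathcal R\{A\}\le\bar z$.* Suppose $\mathcal R\{A\}>\bar z$. Let $u^*>0$ be the first breakpoint with $\mathcal R\{A1_{\{u^*<\tau\}}\}\le\bar z$. By continuity there is $s\in[0,1]$ such that

$$A':=A\,(1_{\{\tau>u^*\}}+s1_{\{\tau=u^*\}})$$

satisfies $\mathcal R\{A'\}=\bar z$. The variable $A'1_{\{u<\tau\}}$ equals $A'$ for $u<u^*$ and $A1_{\{u<\tau\}}$ for $u\ge u^*$. So replacing $A$ by $A'$ preserves the left side of (9) and does not increase the right side.

The expectation part of $\mathcal R$ commutes with integration over $u$. It therefore suffices to prove

$$\int_0^1\mathrm{CVaR}_\alpha\{A1_{\{u<\tau\}}\}\,du-\mathrm{CVaR}_\alpha\{A\tau\}\le\frac\kappa\theta\,\mathcal R\{A\}.\tag{10}$$

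*Step 3: elimination of $\tau$.* Let $\eta\ge0$ minimize (2) for $A\tau$, and put $V_u:=A1_{\{Au<\eta\}}$. Then

$$A1_{\{u<\tau\}}\le V_u+A1_{\{\eta\le Au,\ u<\tau\}},$$

and the last term integrates over $u$ to $(A\tau-\eta)_+$. By (3), the left side of (10) is at most $\int_0^1\mathrm{CVaR}_\alpha\{V_u\}\,du-\eta$. This vanishes if $\eta=0$. Otherwise we scale $A$ so that $\eta=1$, which is allowed because (10) is homogeneous in $A$.

*Step 4: decomposition into staircases.* Let $a(\cdot)$ be the right-continuous nonincreasing rearrangement of $A$ on $[0,1)$, extended by zero on $[1,\infty)$. With $p_u:=\min\{p\ge0:a(p)u<1\}$, we have

$$\mathrm{CVaR}_\alpha\{V_u\}=\frac1\beta\int_{p_u}^{p_u+\beta}a(p)\,dp .$$

For $p\in[0,\beta)$ and $i\ge1$, put $a_i(p):=a(p+(i-1)\beta)$ and $t_i(p):=\min\{1,1/a_i(p)\}$, where $1/0=\infty$. Exactly one of the points $p+(i-1)\beta$ lies in $[p_u,p_u+\beta)$. Its index is the first $i$ with $a_i(p)u<1$, that is, the $i$ with $t_{i-1}(p)\le u<t_i(p)$. Hence

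$$\int_0^1\mathrm{CVaR}_\alpha\{V_u\}\,du=\frac1\beta\int_0^\beta\sum_ia_i(p)\big(t_i(p)-t_{i-1}(p)\big)\,dp .$$

Since $a$ vanishes on $[1,\infty)$, the integrand is the area of an $(n+1)$-staircase for $p<w_{n+1}\beta$, and of an $n$-staircase otherwise. By Definition 2.1 and (4), the right side is at most

$$1+\frac\kappa\beta\int_0^\beta\Big(a_1(p)+\sigma\sum_ia_i(p)\Big)dp=1+\kappa\Big(\mathrm{CVaR}_\alpha\{A\}+\frac{\mathbb E\{A\}}{\rho}\Big)=1+\frac\kappa\theta\mathcal R\{A\}.$$

This proves (10). □

**Proposition 4.2.** *Consider a monotone submodular instance, and let $x^*$ minimize $\hat Q$ over $[0,1]^m$. Then*

$$z\le\min_{u\in[0,1)}Q(x^*(u))\le\gamma(\alpha,\rho)\,z_{LD}.$$

*Proof.* Let $\bar z$ be the middle term and $Y_u:=F(x^*(u))$. The number $c^\top x^*(u)$ is nonnegative and at least $\bar z-\mathcal R\{Y_u\}$. So it is at least $\bar z-\min\{\bar z,\mathcal R\{Y_u\}\}$. Integrating and applying Proposition 3.2(ii) and Lemma 4.1 gives

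$$z_{LD}=c^\top x^*+\mathcal R\{\bar Y\}\ge(1-\kappa)\bar z.\qquad\square$$

For rational data this is a polynomial-time algorithm whenever the $F_j$ can be evaluated in polynomial time, since $\hat Q$ can be minimized by the ellipsoid method [6]. For covering instances, one explicit linear program suffices.

The proofs use submodularity only through the convexity of the extension (7). The inequality therefore also holds on integer boxes $X=\mathbb Z^m\cap[0,b]$ with submodularity replaced by $L^\natural$-convexity [11]. This includes $F_j(x)=\sum_iq_i\lceil h_{ji}-x_i\rceil_+$ with $q\ge0$ and arbitrary real $h_j$.

Monotonicity cannot be dropped. Take $c=0$ and $J\ge1/\beta$ equiprobable scenarios with $F_j(x)=|x_j-x_{j-1}|$, where $x_0=1$ and $x_J=0$ are constants. Then $z=(1-\theta+\theta/\beta)/J$, while the point $x_j=1-j/J$ shows $z_{LD}\le1/J$.

The next lemma supplies the data for the matching lower bounds.

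**Lemma 4.3.** *There are a random index $\ell$ with values in a set $\mathcal L$, $|\mathcal L|\le2n+1$, and probabilities $p_\ell>0$, and numbers $a_\ell,c_\ell\ge0$, $t_\ell\in[0,1]$ with $\sum_\ell c_\ell=1$, such that:*

(i) $\sum_\ell c_\ell(1-t_\ell)+\mathcal R\{a_\ell t_\ell\}\le1-\kappa$.

(ii) *If $G$ is a 0–1 random variable and $s_\ell:=\mathbb P(G=1\mid\ell)$, then $\sum_\ell c_\ell(1-s_\ell)+\mathcal R\{a_\ell G\}\ge1$.*

*Proof.* For each $k\in\{n,n+1\}$ with $w_k>0$, take a staircase $(a^k,t^k)$ attaining $M_k(\kappa)$. For $\ell=(k,i)$ with $1\le i\le k$, put

$$p_\ell:=\beta w_k,\quad a_\ell:=a^k_i,\quad t_\ell:=t^k_i,\quad c_\ell:=\theta w_k(a^k_i-a^k_{i+1})+(1-\theta)p_\ell a_\ell .$$

The $p_\ell$ sum to one, and $C:=\sum_\ell c_\ell=\theta\sum_kw_kB(a^k)$. By (4),

$$\theta\sum_kw_kS(a^k,t^k)=\theta+\kappa C.$$

In particular some height is positive, so $C>0$. Since $a_\ell t_\ell\le1$, the left side of (i) is at most

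$$C-\theta\sum_kw_kS(a^k,t^k)+\theta=(1-\kappa)C.$$

For (ii), let $\eta\ge0$ minimize (2) for $a_\ell G$. The left side of (ii) equals

$$(1-\theta)\sum_\ell p_\ell a_\ell+\theta\sum_kw_k\Big[\eta+\sum_i\big((1-s_{k,i})(a^k_i-a^k_{i+1})+s_{k,i}(a^k_i-\eta)_+\big)\Big].$$

The $i$th inner term is at least

$$\min\{a^k_i-a^k_{i+1},(a^k_i-\eta)_+\}=(a^k_i-\eta)_+-(a^k_{i+1}-\eta)_+ .$$

By telescoping, each bracket is at least $a_1^k$, so the whole expression is at least $C$. Dividing all $a_\ell$ and $c_\ell$ by $C$ completes the proof. □

We fix these data and put $\Lambda:=1+\beta^{-1}\max_\ell a_\ell$. They depend only on $\alpha$ and $\rho$.

**Proposition 4.4.** *For every $N\ge1$ there is a separable instance with $m=J=N|\mathcal L|$, $z=1$ and $z_{LD}=1/\gamma$ that has the following property. If $\varepsilon>0$ and sets $X_1,\dots,X_P$ cover $X$ with $z_{LD}(X_i)\ge1/\gamma+\varepsilon$ for all $i$, then*

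$$P\ge\exp\Big(\frac{2\varepsilon^2m}{\Lambda^2|\mathcal L|^2}\Big).$$

*Proof.* Index variables, rows and scenarios by $(\ell,r)\in\mathcal L\times\{1,\dots,N\}$. Variable $(\ell,r)$ has cost $c_\ell/N$, and row $(\ell,r)$ has recourse cost $a_\ell$. Scenario $(\ell,r)$ has probability $p_\ell/N$, and its right-hand side is the corresponding unit vector. Thus $F_{\ell,r}(x)=a_\ell(1-x_{\ell,r})$.

Lemma 4.3(ii) with $G=1-x_{\ell,r}$ gives $Q\ge1$ on $X$, and $Q(\mathbf 1)=1$. The point $x^\circ_{\ell,r}:=1-t_\ell$ has $\hat Q(x^\circ)\le1-\kappa$ by Lemma 4.3(i). Propositions 3.2 and 4.2 now give $z_{LD}=1-\kappa$.

Let $x\in X$ be random with independent coordinates and mean $x^\circ$. Some $X_i$ has probability at least $1/P$. Put $\bar x:=\mathbb E\{x\mid X_i\}$, and let $s$ be the sign vector of $\bar x-x^\circ$. Jensen's inequality and Hoeffding's lemma give, for all $\lambda>0$,

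$$\exp(\lambda\|\bar x-x^\circ\|_1)\le P\,\mathbb E\{\exp(\lambda s^\top(x-x^\circ))\}\le P\exp(\lambda^2m/8).$$

Optimizing over $\lambda$ yields $\|\bar x-x^\circ\|_1\le\sqrt{(m/2)\ln P}$. Since the $F_j$ are affine, Proposition 3.2(i) and (3) imply

$$z_{LD}(X_i)\le\hat Q(\bar x)\le1-\kappa+\frac\Lambda N\sqrt{(m/2)\ln P}.$$

The bound on $P$ follows. □

The leaves of a branch-and-bound tree always cover $X$. Hence Algorithm 5.2 of [14] needs exponentially many nodes to close any fixed part of this gap, even with arbitrary disjunctions on $x$. Branching on $\eta$, which that algorithm does not use, is not covered by the proposition.

For $\alpha=1/2$ and $\rho=\infty$, the smallest of these instances is, up to scale,

$$Q(x)=x_1+x_2+\max\{2(1-x_1),\,1-x_2\}.$$

Here $z=2$ and $z_{LD}=\hat Q(1/2,0)=3/2$.

## 5. Hardness of Approximation

The instances of Proposition 4.4 are easy to solve by other means. We now turn them into instances in which it is hard to decide whether an integer point can imitate the fractional point $x^\circ$.

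Write $[d]:=\{1,\dots,d\}$. A *unique game* is a bipartite multigraph $(V,V',E)$ with a permutation $\varphi_e$ of $[d]$ for each edge. A labeling $b:V\cup V'\to[d]$ satisfies $e=(v,v')$ if $\varphi_e(b(v'))=b(v)$. The value of the game is the largest fraction of edges satisfied by a labeling.

**Proposition 5.1** (Unique Games Theorem [12]). *For every $\zeta\in(0,1/2)$ there is $d$ such that it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.*

Fix an integer $k\ge2$ and put $\delta:=1/k$. We may assume that $k$ divides $d$: replacing $[d]$ by $[d]\times[k]$, with the permutations acting on the first factor, preserves the value.

A *random subcube* of $[k]^d$ is obtained by drawing a point and $\delta d$ indices independently and uniformly. It consists of all points that agree with the drawn point outside the drawn indices.

For $f:[k]^d\to\{0,1\}$, let $f=\sum_{S\subseteq[d]}f_S$ be the orthogonal (Efron–Stein) decomposition, and put $\mathrm{Inf}_i^\Delta(f):=\sum_{S\ni i,\,|S|\le\Delta}\|f_S\|_2^2$. These numbers sum over $i$ to at most $\Delta$. The list

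$$I(f):=\{i:\mathrm{Inf}^\Delta_i(f)>\xi\}$$

therefore has at most $\Delta/\xi$ elements. We use the following form of the "It Ain't Over Till It's Over" theorem of [10].

**Proposition 5.2** ([16, Theorem 4.1]). *There are $\xi>0$ and integers $r,\Delta$, depending only on $k$, such that the following holds. If $f_1,\dots,f_r:[k]^d\to\{0,1\}$ have means at least $\delta$ and pairwise disjoint lists, then the probability that all of them vanish identically on a random subcube is at most $\delta$.*

Choose $L$ such that $L$ independent trials with success probability $\delta$ give at least $r$ successes with probability at least $1-\delta$. Put $K:=k^2$, and choose $0<\zeta<\min\{\delta/L,(\delta\xi/(L\Delta))^2\}$.

Given a game, let $(v,v')$ be a uniformly random edge. Put $\Omega:=V'\times[k]^d$, and let $\nu$ be the law of $(v',y)$ for an independent uniform $y\in[k]^d$. A *block at $v$* is generated from $L$ independent uniform edges $e_i=(v,v_i')$ at $v$ and an independent random subcube $\mathcal C$. It is the set

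$$\{(v'_i,\,y\circ\varphi_{e_i}):\ i\in[L],\ y\in\mathcal C\}\subseteq\Omega .$$

A *test* consists of the random vertex $v$ and $K$ independent blocks at $v$. Since $k,d,L,K$ are constants, all tests and their rational probabilities can be listed in polynomial time. For $U\subseteq\Omega$, let $H(U)$ be the fraction of the test's blocks that meet $U$.

**Lemma 5.3.**

(i) *If the game has value at least $1-\zeta$, then for every $t\in[0,1]$ there is $U$ with $\nu(U)\ge t-\delta$ and $\mathbb E\{(H(U)-t)_+\}\le3\delta$.*

(ii) *If it has value at most $\zeta$, then for every $U$ there is a 0–1 function $G$ of the test with $\mathbb E\{G\}\ge\nu(U)-3\delta$ and $\mathbb E\{(G-H(U))_+\}\le4\delta$.*

*Proof.* Let $\bar H_v$ be the probability that a block at $v$ meets $U$. Given $v$, the variance of $H(U)$ is at most $1/(4K)$, so

$$\mathbb E\{|H(U)-\bar H_v|\}\le\delta.\tag{11}$$

(i) Take an optimal labeling $b$ and put $U:=\{(v',y):y_{b(v')}\le kt\}$. Then $\nu(U)=\lfloor kt\rfloor/k$. A block at $v$ can meet $U$ only if one of its edges is violated, or $b(v)$ is a drawn index, or coordinate $b(v)$ of the drawn point is at most $kt$. Hence $\bar H_v\le L\zeta_v+\delta+t$, where $\zeta_v$ is the fraction of violated edges at $v$. Now use $\mathbb E\{L\zeta_v\}\le\delta$ and (11).

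(ii) Put $f_{v'}(y):=1_U(v',y)$, and $f_e(y):=f_{v'}(y\circ\varphi_e)$ for $e=(v,v')$. Then $I(f_e)=\varphi_e(I(f_{v'}))$. Let $\chi_v$ be the probability that $I(f_e)$ and $I(f_{e'})$ intersect for two independent uniform edges $e,e'$ at $v$.

Label each $v'$ by a uniform element of $I(f_{v'})$. Independently, label each $v$ by a uniform element of $I(f_{e'})$ for a uniform edge $e'$ at $v$. Use arbitrary labels where a list is empty. The expected fraction of satisfied edges is at least $(\xi/\Delta)^2\mathbb E\{\chi_v\}$. Thus $\mathbb E\{\chi_v\}\le\delta^2/L^2$, and Markov's inequality gives $\mathbb P(\chi_v>\delta/L^2)\le\delta$.

Let $\nu_v$ be the average of the means of $f_e$ over the edges at $v$, so that $\mathbb E\{\nu_v\}=\nu(U)$. Let $G$ be the indicator of the event that $\nu_v\ge2\delta$ and $\chi_v\le\delta/L^2$. Then $\mathbb E\{G\}\ge\nu(U)-3\delta$.

If $G=1$, at least a fraction $\delta$ of the edges at $v$ have $f_e$ of mean at least $\delta$. So with probability at least $1-2\delta$, the $L$ functions of a block have pairwise disjoint lists and $r$ of them have mean at least $\delta$. Proposition 5.2 gives $\bar H_v\ge1-3\delta$, and (11) completes the proof. □

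The lemma separates two cases that the expectation need not distinguish. In the first, $H$ rarely exceeds $t$ by much. In the second, a set of weight $t$ forces $H$ to be close to 1 with probability about $t$ or more.

**Proposition 5.4.** *Fix $\varepsilon>0$, a rational $\alpha\in(0,1)$, and $\rho>0$ rational or infinite. It is NP-hard to approximate $z$ within the factor $\gamma(\alpha,\rho)-\varepsilon$ on covering instances. In particular, unless P = NP, no polynomial-time lower bound $z'\le z$ satisfies $z\le(\gamma-\varepsilon)z'$ on all of them.*

*Proof.* Use the data of Lemma 4.3. For $(\ell,\omega)\in\mathcal L\times\Omega$, introduce a binary variable with cost $c_\ell\nu(\omega)$. A scenario consists of the random index $\ell$ and an independent test.

Each scenario has $K$ rows of its own, one for each block $\mathcal B$ of its test. This row has recourse cost $a_\ell/K$, and its row of $T$ is the uniform distribution on $\{\ell\}\times\mathcal B$. The right-hand side of a scenario is 1 on its own rows and 0 elsewhere. With $U_\ell:=\{\omega:x_{\ell,\omega}=0\}$, formula (6) gives

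$$Q(x)=\sum_\ell c_\ell(1-\nu(U_\ell))+\mathcal R\{a_\ell H(U_\ell)\}.$$

If the game has value at least $1-\zeta$, choose $U_\ell$ by Lemma 5.3(i) with $t=t_\ell$. Then (3) and Lemma 4.3(i) give $z\le1-\kappa+3\Lambda\delta$.

If the game has value at most $\zeta$, take any $x$ and let $G_\ell$ be given by Lemma 5.3(ii) for $U_\ell$. Then (3) and Lemma 4.3(ii) give

$$Q(x)\ge\sum_\ell c_\ell(1-\mathbb E\{G_\ell\})+\mathcal R\{a_\ell G_\ell\}-4\Lambda\delta\ge1-4\Lambda\delta .$$

Finally, replace the finitely many constants $a_\ell,c_\ell$ by nearby nonnegative rationals, so that $Q$ changes by at most $\delta$ uniformly over all games. The ratio of the two bounds tends to $\gamma$ as $k\to\infty$. Proposition 5.1 completes the proof. □

For separable instances we obtain the limiting constant without Unique Games. We use a theorem of Guruswami and Lee, stated so as to allow vertex weights.

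**Proposition 5.5** ([7]). *Fix $k\ge2$ and $\delta=1/k$. Given a $k^2$-uniform hypergraph $(\Omega,E)$ with vertex weights $\nu$ summing to one, it is NP-hard to distinguish the following cases.*

(i) *The vertices have a $k$-coloring in which every edge contains at least $k-1$ vertices of each color.*

(ii) *Every vertex set of weight at least $\delta$ contains an edge.*

**Proposition 5.6.** *Fix $\varepsilon>0$ and $\rho>0$ rational or infinite, and let $\alpha$ be part of the input. It is NP-hard to approximate $z$ within $\mathrm e/(\mathrm e-1)-\varepsilon$ on separable instances. The same holds for the objective $c^\top x+\max_jF_j(x)$.*

*Proof.* For $N\ge2$ and $i\in[N]$, put $t_i:=(1-1/N)^{N-i}$, $a_i:=t_1/t_i$ and $c_i:=a_i-a_{i+1}$, with $a_{N+1}:=0$. Then $\sum_ic_i=a_1=1$ and

$$\sum_ic_i(1-t_i)+t_1=1-(1-1/N)^N .$$

Variable $(i,\omega)\in[N]\times\Omega$ has cost $\theta c_i\nu(\omega)$, and its row has recourse cost $a_i/k^2$. Put $\beta:=\delta/(N|E|)$. For each $(i,e)\in[N]\times E$ there is a scenario of probability $\beta$ whose right-hand side is the indicator of $\{i\}\times e$. With the remaining probability $1-\delta$, the right-hand side is zero.

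CVaR is now the maximum over the scenarios, and $0\le\mathbb E\{F(x)\}\le\delta$. With $U_i:=\{\omega:x_{i,\omega}=0\}$, the quantity $Q(x)/\theta$ therefore lies between $Q'(x)$ and $Q'(x)+\delta/\rho$, where

$$Q'(x):=\sum_ic_i(1-\nu(U_i))+\max_{i,e}\ a_i\,|e\cap U_i|/k^2 .$$

In case (i), let $U_i$ be the union of the $l=\lfloor kt_i\rfloor$ heaviest color classes. Then $\nu(U_i)\ge t_i-\delta$ and

$$|e\cap U_i|\le k^2-(k-l)(k-1)\le k^2(t_i+\delta).$$

Hence $Q'(x)\le1-(1-1/N)^N+2\delta$.

In case (ii), take any $x$. Let $i$ be the first index with $\nu(U_i)\ge\delta$, or $i=N+1$ if there is none. Then

$$Q'(x)\ge(1-\delta)(1-a_i)+a_i\ge1-\delta.$$

Taking $N$ and $k$ large proves the first claim. The construction with $\rho=\infty$ proves the second. □

Proposition 4.2 and Lemma 2.2 give the matching ratio $\mathrm e/(\mathrm e-1)$ for all $\alpha$, and hence also for the worst-case objective. We have not determined the approximation threshold for separable instances at a fixed $\alpha$. Their worst-case duality gap is exactly $\gamma(\alpha,\rho)$, but the matching hardness in Proposition 5.4 uses a technology matrix other than the identity.
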